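# Online Kernel Selection via Recursive Sketched Kernel Alignment: A Logarithmic Budget and Its Quasi-Polynomial Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernel selection aims to identify a good kernel in one pass, from a small buffer of examples, without training every candidate. Existing buffer criteria estimate surrogates such as the kernel alignment, which leaves open what it takes to identify the kernel of least regularized risk. We answer this question for selectors that access the inputs through kernel evaluations. Let $\Lambda$ be the inverse regularization parameter, so that a good hypothesis can require $\Omega(\Lambda)$ stored examples. We first define the recursive sketched kernel alignment (RSKA) criterion. For the squared loss and every distribution, it selects a near-optimal kernel with $O(\ln\Lambda)$ stored examples, constant amortized time per round and candidate, and a stream of length $\Lambda^{O(\ln\Lambda)}$. We then prove a matching lower bound: for fixed $\alpha>0$, every selector with budget $\Lambda^{1-\alpha}$ needs $\Lambda^{\Omega(\ln\Lambda)}$ examples. The lower bound holds for the hinge and squared losses, for a choice between two Gaussian widths, and for every adaptive buffer policy. On streams of polynomial length, selection therefore needs a budget of $\Lambda^{1-o(1)}$, nearly as much as learning.

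## 1 Introduction

A kernel selection criterion is useful when it judges a kernel more cheaply than the kernel can be trained. Kernel alignment [Cristianini *et al.*, 2001] is the standard example. Zhang and Liao (2018) brought it to the online setting with the incremental sketched kernel alignment (ISKA), which reads the stream once, keeps $B$ examples and has constant maintenance time. The quantity that ISKA estimates is the maximum mean discrepancy, a surrogate for the risk. This raises a basic question: can *any* criterion computed from a small buffer identify the kernel of least risk?

Work on budgets has concentrated on producing predictions. Li and Liao (2022) showed that the worst-case regret of budgeted online kernel selection has order $\max\{\sqrt T,T/\sqrt B\}$, and later gave data-dependent bounds [Li and Liao, 2024]. Lower bounds are also known for learning with few stored examples [Dekel *et al.*, 2008], few kernel evaluations [Cesa-Bianchi *et al.*, 2015] and few bits [Sharan *et al.*, 2019]. These bounds do not apply to a selector, which outputs only an index. Closest to our question, Kong and Valiant (2018) estimated the optimal linear regression risk from fewer examples than learning requires. They impose no budget, and their lower bounds are at most linear in the dimension. Brennan *et al.* (2021) studied the information in a fixed, nonadaptive set of Gram matrix entries.

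In this paper, we determine how the budget trades against the stream length. For the squared loss, a kernel can be selected with exponentially fewer stored examples than a good hypothesis may need. The optimal stream length is $\Lambda^{\Theta(\ln\Lambda)}$ for every budget from $C\ln\Lambda$ to $\Lambda^{1-\alpha}$. To our knowledge, this is the first super-polynomial lower bound for budgeted kernel selection. It covers every criterion and buffer policy based on labels and kernel values, including those of ISKA.

Our criterion combines the doubling identity of Schulz (1933), the space-saving recursion of Savitch (1970), and preconditioning by a uniform subsample [Rudi *et al.*, 2017]. Like the estimator of Kong and Valiant, it evaluates a polynomial in the covariance through products of inner products. A trade-off of the same shape is known for directed connectivity in a pebble model [Barnes *et al.*, 1998; Edmonds *et al.*, 1999], and it suggested our induction over time scales. Our lower bound concerns different objects: it shows that a chain of Gaussian layers hides an orthogonal matrix.

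## 2 Notations and Preliminary

Let $[T]=\{1,\dots,T\}$. The examples $(x_t,y_t)\in\mathcal X\times\{-1,+1\}$, $t\in[T]$, are i.i.d. from an unknown distribution. The candidate set $\mathcal K$ contains $N$ kernels with $\kappa(x,x)\le1$, and $\mathcal H_\kappa$ is the reproducing kernel Hilbert space (RKHS) of $\kappa$. The loss is the squared loss $\ell(a)=(1-a)^2$ or the hinge loss $\ell(a)=(1-a)_+$. For $\Lambda=1/\lambda\ge2$, the risk of a kernel is
$$\mathcal R(\kappa):=\min_{f\in\mathcal H_\kappa}\ \mathbb E\,\ell(yf(x))+\lambda\|f\|^2 .$$
Comparison with $f=0$ shows that $\mathcal R(\kappa)\le1$ and that the minimizer has $\|f\|^2\le\Lambda$. Norms of matrices are operator norms. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

**Definition 1.** A *selector with budget $B$* reads the stream once and holds at most $B$ examples besides the arriving one. It may read labels and evaluate any candidate on any pair of examples that it holds, and it has no other access to the inputs. Its buffer policy, computation, randomness and memory for numbers are unrestricted. It is *$\epsilon$-correct* for a distribution if, with probability at least $2/3$, its output $\hat\kappa$ satisfies $\mathcal R(\hat\kappa)\le\min_{\kappa\in\mathcal K}\mathcal R(\kappa)+\epsilon$.

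Let $T^*(B)$ be the least stream length at which every pair of candidates, on any input space, has a selector with budget $B$ that is $1/5$-correct for all distributions.

Representing a good hypothesis can require $\Omega(\Lambda)$ examples, as in [Dekel *et al.*, 2008]. Indeed, take $\Lambda/10$ equally likely examples with orthonormal features. Then $\mathcal R(\kappa)\le1/10$, while any hypothesis spanned by half of them has expected loss at least $1/2$.

We use three published facts.

**Fact 1** [Tropp, 2012]. For fixed symmetric $d\times d$ matrices $D_i$ with $\|\sum_iD_i^2\|\le v$ and independent uniform signs $\xi_i$, we have $\Pr[\lambda_{\max}(\sum_i\xi_iD_i)\ge t]\le d\,e^{-t^2/(2v)}$.

**Fact 2** [Davidson and Szarek, 2001]. For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.

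**Fact 3** [Eaton, 1989]. For $n\ge2Q$, the $Q\times Q$ corner of a Haar matrix in the orthogonal group $\mathrm O(n)$ has density proportional to $\det(I-Z^\top Z)^{(n-2Q-1)/2}$ on $\{\|Z\|<1\}$.

## 3 Recursive Sketched Kernel Alignment

Sections 3–5 concern the squared loss. Fix a kernel, an accuracy $\epsilon\in(0,1)$ and an integer $b$ with $b=1$ or $2\le b\le\epsilon\Lambda/16$.

A *block* $Z$ consists of $b$ consecutive examples. Let $y_Z$ be its label vector, let $\Phi_Z:\mathbb R^b\to\mathcal H_\kappa$ have the columns $\kappa(\cdot,x)$, $x\in Z$, and write $K_{XZ}=\Phi_X^*\Phi_Z$. For $b\ge2$ we draw a *reference block* $A$ and set
$$P=(I+\Phi_A\Phi_A^*)^{-1},\qquad \tau=16\ln(128\Lambda b/\epsilon).$$
For $b=1$ we take $A$ empty, $P=I$ and $\tau=1$.

Call $Z$ *regular* if $\|\Phi_Z^*P\Phi_Z\|\le\tau$. Put $\Psi_Z=\tau^{-1/2}P^{1/2}\Phi_Z$ if $Z$ is regular, and $\Psi_Z=0$ otherwise. Then $\|\Psi_Z\|\le1$. The matrix $\Psi_X^*\Psi_Z$ is computable from kernel values, because
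$$\Phi_X^*P\Phi_Z=K_{XZ}-K_{XA}(I+K_{AA})^{-1}K_{AZ}.$$

Given $A$, define, for $\beta\in(0,1]$,
$$S=\mathbb E_Z\Psi_Z\Psi_Z^*,\qquad \nu=\mathbb E_Z\Psi_Zy_Z,\qquad G_h^\beta=\sum_{i=0}^{2^h-1}\beta^i(I-S)^i .$$
Set $\gamma=\lambda b/\tau\le1$, $\theta=1/(1+\gamma)$ and $H=\lceil\log_2(2\ln(16/\epsilon)/\gamma)\rceil$. We define the *Recursive Sketched Kernel Alignment (RSKA)* by
$$\mathcal C(\kappa):=\frac\theta b\,\langle\nu,G_H^\theta\nu\rangle .$$
With $b=1$ and depth $0$ in place of $H$, this is a multiple of the population alignment $\|\mathbb E\,y\kappa(\cdot,x)\|^2$. At depth $H$ it approximates $1-\mathcal R(\kappa)$.

To compute it, let $M_h^\beta(X,X')=\Psi_X^*G_h^\beta\Psi_{X'}$. Since $(I-S)^{2^h}=I-G_h^1S$,
$$M_{h+1}^\beta(X,X')=(1+\beta^{2^h})M_h^\beta(X,X')-\beta^{2^h}\,\mathbb E_Z\big[M_h^1(X,Z)M_h^\beta(Z,X')\big].\tag{1}$$
Thus one more stored block doubles the number of terms of the series.

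## 4 New Online Kernel Selection Approach

### 4.1 Selection with RSKA

Algorithm 1 replaces the expectation in (1) by an average over $m=2\cdot4^H$ fresh blocks. Its buffer schedule does not depend on the data, so all candidates share one buffer.

**Algorithm 1: OKS-RSKA**

*Procedure* $\mathrm{Est}(h,\beta,X,X')$:

1. If $h=0$, return $\Psi_X^*\Psi_{X'}$.
2. Put $\beta'=\beta^{2^{h-1}}$. Repeat $m$ times: read a fresh block $Z$, compute
$$(1+\beta')\,\mathrm{Est}(h-1,\beta,X,X')-\beta'\,\mathrm{Est}(h-1,1,X,Z)\,\mathrm{Est}(h-1,\beta,Z,X'),$$
and discard $Z$.
3. Return the average of the $m$ results.

*Selection with failure probability* $\delta$:

1. In one *trial*, read fresh blocks $A,X,X'$, compute $\widehat{\mathcal C}(\kappa)=(\theta/b)\,y_X^\top\mathrm{Est}(H,\theta,X,X')\,y_{X'}$ for every candidate, and empty the buffer.
2. Run $\lceil8\ln(N/\delta)\rceil$ groups of $\lceil4^{H+4}/\epsilon^2\rceil$ trials.
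3. Output the candidate with the largest median of group means.

### 4.2 Application to Online Kernel Learning

For a horizon $T$, run Algorithm 1 with $\delta=1/T$ while predicting $0$. By Theorem 1 below, this takes $T_0=O(\ln(NT))$ rounds for fixed $\lambda$ and $\epsilon$. Then train only the selected kernel, without a budget, by online gradient descent on the ball $\|f\|^2\le\Lambda$.

The regularized losses are $2\lambda$-strongly convex, with gradients of norm at most $6\sqrt\Lambda$. The second stage therefore has regret at most $9\Lambda^2(1+\ln T)$ [Hazan *et al.*, 2007]. If every suboptimal candidate is worse by more than $\epsilon$, the expected regularized regret against $T\min_\kappa\mathcal R(\kappa)$ is at most $T_0+1+9\Lambda^2(1+\ln T)$.

## 5 Theoretical Analysis

We first bound the variance and the bias of a trial, and then derive the complexities of Algorithm 1.

### 5.1 Unbiasedness and Risk Estimation

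For a random matrix $M$, write $\|M\|_\star=\sup_{\|v\|=1}(\mathbb E\|Mv\|^2)^{1/2}$. This is a norm, and it is submultiplicative for independent factors.

**Lemma 1.** *Given $A,X,X'$ and $h\le H$, the output $\widehat M$ of $\mathrm{Est}(h,\beta,X,X')$ has mean $M_h^\beta(X,X')$ and satisfies $\|\widehat M\|_\star\le2^{h+1}$.*

*Proof.* The case $h=0$ is clear. For $h\ge1$, the three recursive calls read disjoint parts of the stream, so they are independent given $Z$. Unbiasedness follows from (1) by induction. Each of the $m$ independent summands has $\star$-norm at most $2\cdot2^h+4^h\le2\cdot4^h$. Their mean has norm at most $2^h$, because $0\preceq S\preceq I$. Hence $\|\widehat M\|_\star^2\le4^h+4\cdot16^h/m\le4^{h+1}$. □

**Lemma 2.** *A trial satisfies $\mathbb E\,\widehat{\mathcal C}(\kappa)^2\le4^{H+1}$ and $|\mathbb E\,\widehat{\mathcal C}(\kappa)-(1-\mathcal R(\kappa))|\le3\epsilon/16$.*

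*Proof.* Lemma 1 gives the second moment bound and $\mathbb E[\widehat{\mathcal C}\mid A]=\mathcal C$. Consider
$$J_A(f)=\frac1b\,\mathbb E_Z\big\|y_Z-\mathbf 1[Z\text{ regular}]\,\Phi_Z^*f\big\|^2+\lambda\|f\|^2+\lambda\|\Phi_A^*f\|^2 .$$
The substitution $f=\tau^{-1/2}P^{1/2}w$ gives
$$1-\min J_A=b^{-1}\langle\nu,(S+\gamma I)^{-1}\nu\rangle\in[0,1].$$
Moreover, $\theta G_H^\theta=(S+\gamma I)^{-1}\big(I-\theta^{2^H}(I-S)^{2^H}\big)$. Therefore
$$|\mathcal C-(1-\min J_A)|\le\theta^{2^H}\le e^{-\gamma2^H/2}\le\epsilon/16 .$$
If $b=1$, then $\min J_A=\mathcal R(\kappa)$ and we are done.

Let $b\ge2$, let $p_A=\Pr[Z\text{ is not regular}\mid A]$, and let $f^*$ attain $\mathcal R(\kappa)$. Both $f^*$ and the minimizer of $J_A$ have squared norm at most $\Lambda$, so their losses lie in $[0,4\Lambda]$. Evaluating each objective at the minimizer of the other gives
$$|\min J_A-\mathcal R(\kappa)|\le4\Lambda p_A+\lambda\|\Phi_A^*f^*\|^2.\tag{2}$$
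Optimality of $f^*$ among its multiples implies $\mathbb Ef^*(x)^2\le\mathbb E\,yf^*(x)$, and hence $\mathbb Ef^*(x)^2\le1$. The last term of (2) thus has mean at most $\lambda b\le\epsilon/16$.

To bound $\mathbb Ep_A$, pair the feature vectors $a_i,z_i$ of $A$ and $Z$, and swap each pair independently with probability $1/2$. This preserves their joint law. Write $C_A=\Phi_A\Phi_A^*$ and $C_Z=\Phi_Z\Phi_Z^*$. The operator $W=(C_A+C_Z+\tau I)^{-1/2}$ is unaffected by the swaps. After the swaps, $W(C_Z-C_A)W$ is a random signed sum of the operators $D_i=W(z_iz_i^*-a_ia_i^*)W$, which act on a space of dimension at most $2b$. Since $\|W\|^2\le1/\tau$,
$$\sum_iD_i^2\preceq\frac2\tau W(C_A+C_Z)W\preceq\frac2\tau I .$$
By Fact 1, except with probability $2be^{-\tau/16}$, we have $C_Z-C_A\preceq(C_A+C_Z+\tau I)/2$. Then $C_Z\preceq3C_A+\tau I\preceq\tau P^{-1}$, so $Z$ is regular. Thus $4\Lambda\,\mathbb Ep_A\le8\Lambda be^{-\tau/16}=\epsilon/16$. □

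### 5.2 Computational Complexities of RSKA

**Theorem 1.** *For the squared loss and every distribution, Algorithm 1 outputs a kernel with $\mathcal R(\hat\kappa)\le\min_\kappa\mathcal R(\kappa)+\epsilon$ with probability at least $1-\delta$. It stores at most $(H+3)b$ examples and reads*
$$T=O\big(b\,2^{2H^2+5H}\epsilon^{-2}\ln(2N/\delta)\big)$$
*examples. In particular, for fixed $\epsilon,\delta,N$ there is a constant $C$ such that, for large $\Lambda$, every budget $C\ln\Lambda\le B\le\Lambda$ suffices with*
$$T\le B\exp\big(C\ln^2(\Lambda\ln\Lambda/B)\big).\tag{3}$$

*Proof.* By Lemma 2 and Chebyshev's inequality, a group mean is within $\epsilon/4$ of its expectation with probability at least $3/4$. By Hoeffding's inequality and a union bound, all $N$ medians are within $\epsilon/2$ of $1-\mathcal R(\kappa)$ with probability at least $1-\delta$.

The buffer holds $A,X,X'$ and one block per level. A call at depth $h$ reads $t_h=m(1+3t_{h-1})$ blocks, where $t_0=0$. Hence $t_H\le(4m)^H=2^{2H^2+3H}$, and multiplying by the number of trials bounds $T$.

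For (3), choose $C_1$ such that $H+3\le C_1\ln\Lambda$ for every admissible $b$, and take $b=\lfloor B/(C_1\ln\Lambda)\rfloor$. This value is admissible for large $\Lambda$, and it gives $2^H=O(\Lambda\ln^2\Lambda/B)$. □

**Remark 1.** For $b=1$, each example read triggers at most three calls, each with $O(1)$ arithmetic operations and kernel evaluations of its own. The amortized time per round is therefore $O(N)$. Besides the buffer, the algorithm keeps $O(N(H+\ln(2N/\delta)))$ numbers, so it does not exploit the unlimited memory of Definition 1.

## 6 Lower Bound for Budgeted Kernel Selection

This section uses only the notation of Section 2.

**Theorem 2.** *Let $\Lambda$ be sufficiently large, and let $B\ge1$ be an integer with $r:=\Lambda/B\ge\ln^{25}\Lambda$. Let the candidates be the Gaussian kernels of widths $1$ and $\Lambda^2$, and let the loss be the hinge or the squared loss. There are two distributions on $\mathbb R^d\times\{-1,+1\}$, with $d\le\Lambda$, such that every selector with budget $B$ that is $1/5$-correct for both has*
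$$\ln T\ge\frac{c\,\ln^2r}{\ln(2\ln\Lambda/\ln r)}.\tag{4}$$
*The same holds for selectors that make $p$ passes in the same order with budget at most $B/(2p-1)$.*

Substitution into (3) and (4) gives the main result.

**Corollary 1.** *Consider the squared loss, and fix $\alpha\in(0,1)$ and $a>1$. The following hold for large $\Lambda$, with constants depending on $\alpha$ and $a$.*

1. *If $C\ln\Lambda\le B\le\Lambda^{1-\alpha}$, then $T^*(B)=\Lambda^{\Theta(\ln\Lambda)}$.*
2. *The least budget $B$ with $T^*(B)\le\Lambda^a$ satisfies*
$$\Lambda e^{-C\sqrt{\ln\Lambda\,\ln\ln\Lambda}}\le B\le\Lambda e^{-c\sqrt{\ln\Lambda}}.$$

*The lower bounds in both statements also hold for the hinge loss.*

The two distributions differ by a sign that can be detected only by comparing the ends of a chain of layers. We show that each multiplication of the chain length by a small factor multiplies the required stream length by a power of $r$.

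### 6.1 The Transport Game

Following differential privacy [Dwork and Roth, 2014], write $\mathsf P\approx_{\eta,\delta}\mathsf P'$ if $\mathsf P(\mathcal E)\le e^\eta\mathsf P'(\mathcal E)+\delta$ for all events $\mathcal E$, and likewise with the laws exchanged. This relation is preserved by mixtures and by applying a common randomized map. A chain of such relations yields the parameters $(\sum\eta_i,\ e^{\sum\eta_i}\sum\delta_i)$.

**Definition 2.** For $L\ge2$, the game $\mathcal G(n,L,T)$ has a hidden matrix $R\in\mathrm O(n)$, a public list of at most $T$ layers $j_t\in[L]$, and independent vectors $u_t\sim N(0,I_n)$.

- The player is shown all norms $\|u_t\|$, the vectors $u_t$ with $j_t=1$, and the vectors $Ru_t$ with $j_t=L$.
- The player then adaptively asks for inner products $\langle u_s,u_t\rangle$ with $|j_s-j_t|\le1$, without repetition.
- For every $t_0$, some set of at most $B$ indices must meet all asked pairs with $s\le t_0<t$. The player halts rather than violate this rule.

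Let $\mathsf P_R$ be the law of the transcript. The game is *$(\eta,\delta)$-hiding* if $\mathsf P_R\approx_{\eta,\delta}\mathsf P_{R'}$ for all lists, all strategies and all $R,R'$.

By conditioning on the coins, it suffices to consider deterministic strategies. We use two observations.

*Splitting.* Cut $kL$ layers into $k$ segments of $L$ layers. Take orthogonal matrices $F_0=I,F_1,\dots,F_{k-1},F_k=R$, and put $v_t=F_{i-1}u_t$ for $t$ in segment $i$. These vectors define $k$ independent games with hidden matrices $R_i=F_iF_{i-1}^{-1}$. A player of these games can simulate the original player exactly. A question within a segment is passed to its game, where it obeys the budget rule. A question between segments $i$ and $i+1$ is answered from $F_iu_s$ and $F_iu_t$, which are both shown.

*Replacement.* Suppose that a player faces several independent games, one of which is $(\eta,\delta)$-hiding. Changing the hidden matrix of that game gives joint transcript laws related by $\approx_{\eta,\delta}$, since the other games can be regarded as coins.

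### 6.2 Hiding Bounds

The first lemma is a product theorem in the spirit of [Maurer *et al.*, 2007].

**Lemma 3.** *If $\mathcal G(n,L,T)$ is $(\eta,\delta)$-hiding with $\eta\le1/2$, then $\mathcal G(n,2L,T)$ is $(2\eta^2,32\delta)$-hiding.*

*Proof.* For laws with densities $f,f'$, put $\Delta_t=\int(|f-f'|-t(f+f'))_+$. For $t=\tanh(\eta/2)$,
$$\Delta_t=(1-t)\int\big[(f-e^\eta f')_++(f'-e^\eta f)_+\big].\tag{5}$$

First let $R'=RJ$, where $J$ is orthogonal and $J^2=I$. Split the game into two games with hidden matrices $J^a$ and $RJ^b$, where $a,b\in\{0,1\}$. Let $\mathsf P_{ab}$ be the joint transcript law. The simulation maps $(\mathsf P_{00}+\mathsf P_{11})/2$ to $\mathsf P_R$, and $(\mathsf P_{01}+\mathsf P_{10})/2$ to $\mathsf P_{R'}$.

There are finitely many possible sequences of questions. For a fixed sequence, the data returned by the two games are independent, with densities $f_a$ and $g_b$ relative to suitable dominating measures. Whether the strategy asks exactly this sequence is determined by these data. Hence $\mathsf P_{ab}$ has density $\chi f_ag_b$, where the indicator $\chi$ does not depend on $a,b$.

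The densities of the two mixtures have difference $\chi(f_0-f_1)(g_0-g_1)/2$ and sum $\chi(f_0+f_1)(g_0+g_1)/2$. For $z,z'\in[0,1]$,
$$(zz'-t^2)_+\le(z-t)_++(z'-t)_+ .$$
Apply this to $z=|f_0-f_1|/(f_0+f_1)$ and $z'=|g_0-g_1|/(g_0+g_1)$. By replacement and (5), the two mixtures satisfy
$$\Delta_{t^2}\le\frac12\sum_b\Delta_t(\mathsf P_{0b},\mathsf P_{1b})+\frac12\sum_a\Delta_t(\mathsf P_{a0},\mathsf P_{a1})\le4\delta .$$
Since $t^2\le\tanh(\eta^2/2)\le1/2$, identity (5) with $\eta^2$ in place of $\eta$ gives $\mathsf P_R\approx_{\eta^2,8\delta}\mathsf P_{R'}$.

Every orthogonal matrix is a product of two orthogonal involutions, because each planar rotation in its normal form is a product of two reflections. Chaining two comparisons proves the lemma. □

The next lemma shows that revealing a small random subspace in each segment still hides $R$. We contract a coupling and then compare densities, a scheme also used for Kac's walk [Pillai and Smith, 2018].

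**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $1\le Q\le q$, $\rho:=C_0\sqrt{q/n}\le1/10$ and $k\ge4$. In the splitting, take $F_1,\dots,F_{k-1}$ independent and Haar distributed. Independently, let $W_1,\dots,W_k$ be i.i.d. $n\times Q$ standard Gaussian matrices. Then the laws of $\Xi=(W_i,R_iW_i)_{i\in[k]}$ for any two values of $R$ are related by $\approx_{\eta_*,\delta_*}$, where*
$$\eta_*=Cn^2\rho^{k-3},\qquad\delta_*=Cke^{-q}.$$

*Proof.* A *frame* is an $n\times Q$ matrix with orthonormal columns. Write $\operatorname{pol}(Y)=Y(Y^\top Y)^{-1/2}$. We use Fact 2 with $t=\sqrt{2q}$, and take $C_0$ large.

*Step 1: a Markov chain.* The frames $U_i=\operatorname{pol}(F_{i-1}^{-1}W_i)$ are i.i.d. uniform, and are independent of the matrices $F_i$ and $W_i^\top W_i$. Apart from the factors $(W_i^\top W_i)^{1/2}$, the tuple $\Xi$ consists of $U_1$, $RU_k$ and the pairs $(F_iU_i,F_iU_{i+1})$ for $1\le i<k$. Given the frames, these pairs are independent, and the law of the $i$-th depends only on $A_i=U_i^\top U_{i+1}$. So $\Xi$ is a randomized function, the same for all $R$, of $(U_1,A_1,\dots,A_{k-1},RU_k)$.

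By rotation invariance, $A_i$ is independent of $U_1,\dots,U_i$. Given $U_1$ and all $A_i$, the frames $RU_i$ form a Markov chain started at $RU_1$, with transitions
$$U\mapsto UA_i+\operatorname{pol}\big((I-UU^\top)G_i\big)(I-A_i^\top A_i)^{1/2},\tag{6}$$
where the $G_i$ are fresh $n\times Q$ standard Gaussian matrices.

Each $A_i$ is distributed as the first $Q$ rows of $\operatorname{pol}(G_i)$. By Fact 2, except with probability $Cke^{-q}$, all $A_i$ satisfy $\|A_i\|\le\rho/2$. Fix such matrices. It remains to compare the final states of two chains with arbitrary starting frames.

*Step 2: contraction.* Drive both chains by the same $G_i$ for $k-3$ steps. Let $U,U'$ be their current states. The matrix $UU^\top-U'U'^\top$ has rank at most $2Q$ and norm at most $2\|U-U'\|$. By Fact 2, except with probability $Ce^{-q}$,
$$\|(UU^\top-U'U'^\top)G_i\|\le C\sqrt q\,\|U-U'\|,$$
and both arguments of $\operatorname{pol}$ in (6) have singular values in $[\sqrt n/2,2\sqrt n]$. On such matrices $\operatorname{pol}$ is $C/\sqrt n$-Lipschitz, by the formula $X^{-1/2}=\pi^{-1}\int_0^\infty(X+sI)^{-1}s^{-1/2}ds$. Each step therefore multiplies the distance by at most $\rho$. Except with probability $Cke^{-q}$, we reach
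$$\|U-U'\|\le2\rho^{k-3}\le1/5 .$$

*Step 3: the last two steps.* Let $A,A'$ be the last two of the matrices $A_i$, and let $V$ be the state reached from $U$. By (6),
$$M:=U^\top V=AA'+(I-AA^\top)^{1/2}Z\,(I-A'^\top A')^{1/2},\tag{7}$$
where $Z$ is the $Q\times Q$ corner of a Haar matrix in $\mathrm O(n-Q)$. Indeed, the projection of $U$ onto the orthogonal complement of the intermediate frame has Gram matrix $I-AA^\top$, and the last step draws a uniform frame in that complement.

Both the law of $V$ and the uniform law on frames are invariant under the stabilizer of $U$, whose orbits are the level sets of $V\mapsto U^\top V$. By Fact 3, the density of $V$ relative to the uniform law is therefore $g(U^\top V)$, where
$$g(M)\propto\frac{\det(I-Z^\top Z)^{(n-3Q-1)/2}}{\det(I-M^\top M)^{(n-2Q-1)/2}}$$
on its support, and $Z=Z(M)$ solves (7). The function $g$ does not depend on $U$.

On the convex set $\{\|M\|\le1/2\}$ we have $\|Z(M)\|\le0.52$. Differentiating the determinants shows that $\ln g$ is $Cn^2$-Lipschitz there. By (7) and Fact 2, $\|U^\top V\|\le1/4$ except with probability $Ce^{-q}$. In that case $\|U'^\top V\|\le1/2$, and so $g(U^\top V)\le e^{\eta_*}g(U'^\top V)$. The same holds with the chains exchanged. Averaging over the coupling completes the proof. □

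**Lemma 5.** *Let $D\ge2$ be an integer, and let $Q=DB$ satisfy the hypotheses of Lemma 4. If $\mathcal G(n-Q,L,T)$ is $(\eta,\delta)$-hiding, then $\mathcal G(n,kL,DT)$ is $(\eta',\delta')$-hiding, where*
$$\eta'=2kD\eta+\eta_*,\qquad\delta'=(DT+1)^Qe^{\eta'}(2kD\delta+\delta_*).$$

*Proof.* Divide the indices into $D$ consecutive *epochs* of length at most $T$.

*Step 1: fixing the indices that connect epochs.* By the budget rule, every complete transcript admits a set of at most $Q$ indices that meets all asked pairs joining different epochs. Assign to the transcript the first such set in a fixed order. There are at most $(DT+1)^Q$ possible sets.

For each such set $\mathcal M$, modify the strategy so that it halts before asking a pair that joins different epochs and avoids $\mathcal M$. Any event consisting of complete transcripts assigned to $\mathcal M$ has the same probability under both strategies. By summing over $\mathcal M$, it suffices to prove the relation with parameters
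$$\big(\eta',\ e^{\eta'}(2kD\delta+\delta_*)\big)\tag{8}$$
for each modified strategy. From now on $\mathcal M$ is fixed, so the vectors indexed by it are i.i.d. Gaussian.

*Step 2: reduction to shorter games.* Split the game into $k$ segments as in Lemma 4. Let the columns of $W_i$ be the vectors $v_t$ of segment $i$ with $t\in\mathcal M$, padded to $Q$ columns by fresh Gaussian vectors. Reveal $\Xi=(W_i,R_iW_i)_i$.

As measurable functions of $\Xi$, choose isometries $E_i$ and $E_i'$ from $\mathbb R^{n-Q}$ onto the orthogonal complements of the ranges of $W_i$ and $R_iW_i$. For $t\notin\mathcal M$ in segment $i$, write
$$v_t=z_t+E_i\tilde v_t,\qquad R_iv_t=R_iz_t+E_i'\widetilde R_i\tilde v_t,\qquad\widetilde R_i=E_i'^\top R_iE_i\in\mathrm O(n-Q),$$
where $z_t$ lies in the range of $W_i$. Given all $R_i$ and $W_i$, the vectors $z_t$ and $\tilde v_t$ are independent standard Gaussians in their respective spaces.

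A simulator that knows $\Xi$ can draw each $z_t$ itself and compute $R_iz_t$. It can then answer every question within a segment that involves an index in $\mathcal M$. All other questions within a segment stay within one epoch. Everything else that the simulator needs is thus supplied by $kD$ independent games $\mathcal G(n-Q,L,T)$, one for each segment and epoch, with vectors $\tilde v_t$ and hidden matrices $\widetilde R_i$.

*Step 3: comparison.* Condition on all $R_i$ and $W_i$, and replace the hidden matrices of these $kD$ games by the identity, one at a time. Each replacement costs $(\eta,\delta)$. After the last one, the transcript is a randomized function of $\Xi$ that does not depend on $R$. Lemma 4 now changes $R$ to $R'$ at cost $(\eta_*,\delta_*)$. Another $kD$ replacements restore the true game for $R'$. Chaining these comparisons gives (8). □

We now choose the parameters. Under the hypotheses of Theorem 2, let
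$$n=\lceil Br^{3/4}\rceil,\quad D=\lceil r^{1/8}\rceil,\quad Q=DB,\quad q=Br^{1/4},\quad k=3+\lceil45\ln\Lambda/\ln r\rceil .$$
Let $h$ be the largest integer with $L:=2(2k)^h\le r^{1/20}$. Since $k\le49\ln\Lambda/\ln r$ and $r\ge\ln^{25}\Lambda$, for large $\Lambda$ we have $1\le h\le\ln r$, $k\le D$ and
$$h\ge c\ln r/\ln(2\ln\Lambda/\ln r).\tag{9}$$

**Lemma 6.** *The game $\mathcal G(n,L,D^h)$ is $(0.01,0.01)$-hiding.*

*Proof.* For $0\le i\le h$, put $n_i=n-(h-i)Q\in[n/2,n]$. In each of these dimensions, Lemma 4 applies with $\rho\le r^{-1/5}$, and hence $\eta_*\le C\Lambda^2\Lambda^{-9}\le\Lambda^{-6}$.

We show by induction that $\mathcal G(n_i,2(2k)^i,D^i)$ is $(\Lambda^{-6},\delta_i)$-hiding. For $i=0$ the player sees at most one standard Gaussian vector, so we may take $\delta_0=0$. In the inductive step, Lemma 5 gives $\eta'\le(2kD+1)\Lambda^{-6}\le\Lambda^{-5}$. Lemma 3 reduces this to $2\Lambda^{-10}\le\Lambda^{-6}$, with
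$$\delta_{i+1}=32e\,(D^h+1)^Q(2kD\delta_i+Cke^{-q})\le D^{2hQ}(\delta_i+e^{-q}).$$
Hence $\delta_h\le hD^{2h^2Q}e^{-q}$. Finally, $2h^2Q\ln D=O(Br^{1/8}\ln^3r)\le q/2$, so $\delta_h\le he^{-q/2}\le0.01$. □

### 6.3 Application to Gaussian Kernels

Let $\mathcal X=(\mathbb R^{L+1}\otimes\mathbb R^n)\oplus\mathbb Re_*$, whose dimension is at most $\Lambda$. Let $e_0,\dots,e_L$ be the standard basis of $\mathbb R^{L+1}$, and fix a unit vector $a\in\mathbb R^n$. Set $\sigma=\Lambda^2$ and $\mu=r^{1/20}/\sqrt\Lambda$. As $\Lambda\to\infty$, uniformly in $B$,
$$\lambda(L+1)/\mu^2\to0,\qquad\mu L\sqrt n\to0,\qquad\Lambda n^{-3/2}\to0,\qquad\Lambda\mu^6\to0.\tag{10}$$

For $s\in\{-1,+1\}$, the distribution $\mathcal D_s$ draws a uniform label $y$ and one of four equally likely types.

| Type | Input $x$ |
|---|---|
| link | $(e_{j-1}-e_j)\otimes\bar u/\sqrt2$, with $j$ uniform in $[L]$ and $\bar u$ uniform on the unit sphere |
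| left | $y\mu\,e_0\otimes a$ |
| right | $sy\mu\,e_L\otimes a$ |
| far | $y\sigma\xi e_*$, with $\xi$ uniform in $[1,2]$ |

The links carry pure noise, so they penalize any change of a linear hypothesis along the chain. Write $\kappa_\omega(x,x')=\exp(-\|x-x'\|^2/(2\omega^2))$.

**Lemma 7.** *For either loss, $\mathcal R(\kappa_1)\le1/2+o(1)$ under $\mathcal D_{+1}$, and $\mathcal R(\kappa_1)\ge1-o(1)$ under $\mathcal D_{-1}$. Under both distributions, $\mathcal R(\kappa_\sigma)=3/4+o(1)$.*

*Proof.* Both distributions are invariant under $(x,y)\mapsto(-x,-y)$, so the unique minimizers are odd functions. For a kernel $\kappa$, a function $g\in\mathcal H_\kappa$ and a probability law $\pi$, Schur's test for the integral operator gives
$$\mathbb E_\pi g^2\le\|g\|^2\sup_{x\in\operatorname{supp}\pi}\mathbb E_{x'\sim\pi}|\kappa(x,x')|.\tag{11}$$

*Width $1$ and $s=+1$.* Take $f(x)=e^{-\|x\|^2/2}\langle w,x\rangle$ with $w=\mu^{-1}\sum_je_j\otimes a$. Then $\lambda\|f\|^2=\lambda\|w\|^2=o(1)$. This function vanishes on the link and far types, and it has margin $e^{-\mu^2/2}=1-o(1)$ on the other two. Its regularized risk is $1/2+o(1)$.

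*Width $1$ and $s=-1$.* By the Taylor expansion of the Gaussian kernel, the odd minimizer has the form
$$f(x)=e^{-\|x\|^2/2}\langle w,x\rangle+g(x),$$
where $g$ has squared norm at most $\Lambda$ in the RKHS of
$$e^{-(\|x\|^2+\|x'\|^2)/2}\big(\sinh\langle x,x'\rangle-\langle x,x'\rangle\big).$$
On the unit ball this kernel is at most $|\langle x,x'\rangle|^3$ in absolute value. By (10) and (11), $\mathbb Eg^2=O(\Lambda n^{-3/2})=o(1)$ on the links. On the left and right types, $g^2\le\Lambda\mu^6=o(1)$.

At a link, the loss averaged over the label is at least $|f(x)|/2$. Since the total risk is at most $1$, we get $\mathbb E|f|\le8$, and hence $\mathbb E|\langle w,x\rangle|=O(1)$, on the links. Let $w_0,\dots,w_L\in\mathbb R^n$ be the blocks of $w$. The inequality $\mathbb E|\langle v,\bar u\rangle|\ge c\|v\|/\sqrt n$ yields
$$\|w_0-w_L\|\le\sum_{j=1}^L\|w_{j-1}-w_j\|=O(L\sqrt n).$$
The margins on the left and right types therefore sum to
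$$\mu e^{-\mu^2/2}\langle w_0-w_L,a\rangle+o(1)=o(1).$$
The links have mean margin $0$. On the far type, (11) gives $\mathbb Ef^2=O(\Lambda/\sigma)=o(1)$. Thus $\mathbb E\,yf(x)=o(1)$, and Jensen's inequality gives $\mathcal R(\kappa_1)\ge1-o(1)$.

*Width $\sigma$.* An odd function with $\|f\|^2\le\Lambda$ satisfies $|f(x)|=|f(x)-f(0)|\le\sqrt\Lambda\|x\|/\sigma$. Its loss on the first three types is therefore $1+o(1)$, which proves $\mathcal R(\kappa_\sigma)\ge3/4-o(1)$.

Conversely, the Gaussian kernel is universal [Steinwart, 2001], so odd finite combinations of unit-width Gaussians on $\mathbb R$ approximate $1$ uniformly on $[1,2]$ to any fixed accuracy. Rescale such a combination by $\sigma$ and place its centers on the axis $\mathbb Re_*$. Its norm does not depend on $\Lambda$, and its loss on the far type is as small as desired. Hence $\mathcal R(\kappa_\sigma)\le3/4+o(1)$. □

*Proof of Theorem 2.* By Lemma 7, a $1/5$-correct selector outputs $\kappa_1$ with probability at least $2/3$ under $\mathcal D_{+1}$, and with probability at most $1/3$ under $\mathcal D_{-1}$.

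Suppose that $T\le D^h$. Condition on the types, labels, layers and values $\xi$, whose law does not depend on $s$. We simulate the selector in $\mathcal G(n,L,D^h)$ with $R=sI$, using $\bar u_t=u_t/\|u_t\|$ for the links. Gaussian kernel values are determined by inner products, which the player obtains as follows.

- Two links are orthogonal unless their layers differ by at most $1$, in which case the player asks for $\langle u_t,u_{t'}\rangle$.
- A left input is orthogonal to all links outside layer $1$. In that layer, $\langle a,u_t\rangle$ is known.
- A right input is orthogonal to all links outside layer $L$. In that layer, $\langle sa,u_t\rangle=\langle a,Ru_t\rangle$ is known.
- All other inner products are known and do not depend on $s$.

The budget rule holds, because the earlier member of any evaluated pair that crosses $t_0$ is in the buffer after round $t_0$. With $p$ passes, such a pair has a member in the buffer after round $t_0$ of some pass, or at the start of some pass other than the first. These $2p-1$ buffers contain at most $B$ indices in total.

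By Lemma 6, the two output laws have total variation distance at most $e^{0.01}-1+0.01<1/3$, a contradiction. Hence $T>D^h\ge r^{h/8}$, and (9) gives (4). □

## 7 Conclusion

For the squared loss, a logarithmic buffer suffices to select a near-optimal kernel, and the optimal stream length is $\Lambda^{\Theta(\ln\Lambda)}$ for all budgets between $C\ln\Lambda$ and $\Lambda^{1-\alpha}$. This length is impractical, and Theorem 2 shows that no other criterion avoids it. A distribution-free guarantee on a polynomial stream needs nearly the budget of a learner, so guarantees for small-buffer criteria must rest on assumptions about the data.

Three gaps remain. For the hinge loss we have proved only the lower bound. Budgets below $C\ln\Lambda$ have no matching upper bound. For $B=\Lambda^{1-o(1)}$, the quadratic exponents in (3) and (4) differ by a factor of up to $O(\ln\ln\Lambda)$. In addition, methods that read the input coordinates, such as random features, lie outside Definition 1.
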